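\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{How Biases Add: Sensitivity Envelopes under\\ Partly Shared Hidden Causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a counterfactual distribution in a target population that is separated from the observed sample by several biasing mechanisms, such as population shift, treatment assignment and attrition. Each mechanism obeys a likelihood-ratio bound and depends on a specified subset of hidden causes. The causes are independent in the target population given covariates. Nested sensitivity envelopes solve the case in which one cause drives every mechanism. We treat every pattern of sharing, for one treatment arm at a fixed covariate value. For bounds that are symmetric on the log scale, one concave program determines the identified set of the CDF on the log-odds scale, at every probability level, up to universal constants. At the median it yields a combined bias strength that ranges from the sum of the individual strengths to their root sum of squares. We then prove that the sharp envelope is attained as a whole CDF, for all parameter values, exactly when the sharing pattern is hierarchical. In that case we compute it by an exact recursion. For general patterns, approximating the sharp width within some fixed factor is NP-hard. Finally, when confounding and population shift have independent causes, we obtain sharp closed-form bounds on transported quantile treatment effects. At the conditional median, two such biases cost the larger of their strengths to first order, whereas nesting charges the sum.
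\end{abstract}

\section{Introduction}

An observational study is usually several steps away from the population it is meant to inform. Its setting differs from the target, subjects choose whether to enroll, treatment is not randomized, and some outcomes are lost. Each step has its own sensitivity analysis. Wang (2026) showed how to combine two of them, confounding and population shift, for quantile treatment effects (QTEs). The sharp envelope for the counterfactual CDF is the composition of the two one-step envelopes, and it is attained as an entire CDF.

That envelope is attained by letting a single hidden variable, the rank of the potential outcome, drive both steps. Investigators often know more. The trait that makes a physician prescribe a drug may be unrelated to the exposure that distinguishes two regions, although both affect the outcome. Some steps may share a cause while others do not. This paper asks how large the total bias can be under a given pattern of sharing.

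We consider $K$ mechanisms and $m$ hidden causes that are independent in the target population given covariates. Mechanism $j$ depends only on the causes in a set $S_j$, and it reweights the population by a bounded likelihood ratio. The outcome may depend on all causes in any way. Unless stated otherwise, results concern one treatment arm at one covariate value.

The first contribution is an addition law for every pattern $(S_1,\dots,S_K)$. Suppose the $j$th likelihood ratio lies in $[e^{-\gamma_j},e^{\gamma_j}]$, and put
\[
 B(t)=\max\Big\{\sum_j\gamma_j\min\Big(1,\sqrt{\textstyle\sum_{i\in S_j}s_i}\Big):\ s_i\ge0,\ \sum_i s_i=t\Big\}.
\]
Let $p$ be an observed CDF value, $q$ a candidate target value, and $t=-\log\min\{p,1-p,q,1-q\}$. We prove that, for a universal $c>0$,
\[
 |\logit p-\logit q|\le cB(t)\ \Longrightarrow\ q\text{ is attainable}\ \Longrightarrow\ |\logit p-\logit q|\le4B(t).
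\]
Neither constant depends on $K$, $m$, the pattern, the strengths or the level. At the median the relevant quantity is $\sigma=B(1)$. It equals $\sum_j\gamma_j$ for one shared cause and $(\sum_j\gamma_j^2)^{1/2}$ for separate causes. The half-width of the identified set there is at most $\sigma/2$, and for small biases it is asymptotically at least $\sigma/\pi$. If $K$ equally weak mechanisms have causes that each affect a bounded number of them, nesting overstates the width by a factor of order at least $\sqrt K$.

The second contribution is a complete answer to when process-level sharpness holds. Call a pattern hierarchical if, after redundant causes are merged, any mechanism that shares a cause with an earlier one sees all the causes of that earlier one. For these patterns we compute the sharp envelope exactly and show that it is attained as a whole CDF. For every other pattern, there are parameter values at which no single law attains it. Confounding and shift with independent causes form a hierarchical pattern. In that design the extremes for both arms are attained together, which gives sharp QTE endpoints with covariates.

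The third contribution shows that some constant factor in the addition law is unavoidable. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates the sharp half-width at the median within a certain factor $1+\delta$ for all patterns.

\section{Literature review and gap}

The marginal sensitivity model is due to Tan (2006). Sharp bounds under it were obtained by Dorn and Guo (2023) for means and by Masten, Poirier and Ren (2025) for distributions. Asiaee et al.\ (2026) treat a likelihood-ratio bound on population shift. Tan (2023) composes layers over time, and Wang (2026) composes confounding with shift. Smith, Mathur and VanderWeele (2021) multiply bounding factors for several biases, with parameters that also restrict the outcome. These analyses do not exploit independence between the causes of different biases. Duarte (2026) handles simultaneous relaxations in discrete causal graphs by polynomial programming. Bellot (2026) relates the pattern of hidden causes to the linearity of causal bounds. Qi and Xiong (2026) study a different composition problem, the subtraction of armwise bounds across environments.

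The two extreme patterns have counterparts in differential privacy. In the language of Dong, Roth and Su (2022), nesting is the functional composition used for group privacy. Separate causes give the tensor product behind the optimal composition theorem of Kairouz, Oh and Viswanath (2015). Both rest on Blackwell (1953). Our exact recursion alternates these two known operations. The hierarchy condition resembles the partially nested information structures of Ho and Chu (1972).

For overlapping sets $S_j$, our upper bounds use the entropy form of Finner's (1992) inequality. Related tail bounds appear in Janson (2004), Gavinsky et al.\ (2015) and Pelekis, Ramon and Wang (2017). When the sets are disjoint, $B(t)$ is the interpolation functional that Montgomery-Smith (1990) used for Rademacher sums. Constraints caused by the absence of a common cause are studied by Steudel and Ay (2015) and Kela et al.\ (2020).

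This work leaves open the identified set for a general pattern. To our knowledge, three things are new here: a construction that matches the entropy bound for every pattern and level, the necessity of hierarchy for process-level sharpness, and the hardness theorem.

\section{Notation and statistical model}

\subsection{Observed data}

Fix a treatment arm $a$. We observe covariates $X$ in the target population. We also observe the conditional CDF $p_a(y,x)$ of $Y^a$ among units that pass through all $K$ mechanisms, for almost every target value $x$. Ordinary standardization reports $F^{\rm std}_a(y)=E\{p_a(y,X)\mid\text{target}\}$. The estimand is the target CDF $F^T_a$ of $Y^a$, with left-continuous inverse $Q^T_a$. We condition on $X=x$ and suppress $x$ except where we average over it.

\subsection{Sensitivity model}

A \emph{pattern} is an ordered list of nonempty sets $S_1,\dots,S_K\subseteq\{1,\dots,m\}$. The children of cause $i$ are $C_i=\{j:i\in S_j\}$. Let $P_0$ be the target population and $P_j$ the population after mechanism $j$, so that $P_K$ is observed. Write $E_j$ for expectation under $P_j$. The bounds $0<\ell_j\le1\le u_j<\infty$ are given and may depend measurably on $x$.

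\begin{assumption}[Hidden causes and bounded layers]\label{ass:model}
There are hidden causes $U=(U_1,\dots,U_m)$, with values in arbitrary standard Borel spaces, such that:
\begin{enumerate}
\item[(i)] $U_1,\dots,U_m$ are independent under $P_0$;
\item[(ii)] $dP_j/dP_{j-1}=h_j(U_{S_j})$ with $\ell_j\le h_j\le u_j$;
\item[(iii)] the law of $Y^a$ given $U$ is the same under $P_0,\dots,P_K$, and $Y^a$ has the observed CDF under $P_K$.
\end{enumerate}
\end{assumption}

A \emph{system} is any choice of causes and tilts satisfying (i) and (ii). Every layer carries its own normalization $E_{j-1}h_j=1$. Hidden variables that cause one another are covered by taking the $U_i$ to be their independent exogenous sources (Evans, 2016).

Population shift of size $\Lambda$ is the layer $[\Lambda^{-1},\Lambda]$. A selection step passed with observed probability $e$, under Tan's odds-ratio bound $\Gamma$, is the layer $[1/u_\Gamma(e),1/\ell_\Gamma(e)]$, where
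\[
 \ell_\Gamma(e)=e+(1-e)/\Gamma,\qquad u_\Gamma(e)=e+\Gamma(1-e).
\]
With these two layers and one cause, we recover the armwise model of Wang (2026). Pooling all causes can only enlarge the model, so the nested envelope is valid for every pattern.

\begin{definition}[Feasible pairs and envelopes]
A pair $(p,q)$ is feasible if some system and some function $\varphi(U)\in[0,1]$ have $E_K\varphi=p$ and $E_0\varphi=q$. Let $G^-(p)$ and $G^+(p)$ be the infimum and supremum of the $q$ for which $(p,q)$ is feasible.
\end{definition}

\begin{lemma}[Reduction to feasible pairs]\label{lem:pairs}
If the observed CDF equals $p\in(0,1)$ at $y$, the identified set for $P_0(Y^a\le y)$ is $\{q:(p,q)\text{ is feasible}\}$. This set is an interval containing $p$, and $G^+(p)=1-G^-(1-p)$.
\end{lemma}

\subsection{Primitive sensitivity maps}

For $s\in[0,\infty)^m$ write $s(S)=\sum_{i\in S}s_i$. For strengths $\gamma\in[0,\infty)^K$ define
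\[
 B_\gamma(t)=\max_{s:\ \sum_is_i=t}\ \sum_j\gamma_j\min\{1,\sqrt{s(S_j)}\},\qquad \sigma_\gamma=B_\gamma(1).
\]
This is a concave maximization over a simplex. The function $B_\gamma$ is nondecreasing, and
\begin{equation}\label{eq:scale}
 B_\gamma(\lambda t)\le\sqrt\lambda\,B_\gamma(t)\qquad(\lambda\ge1).
\end{equation}

\begin{lemma}[Packing formula]\label{lem:dual}
With the convention $0/0=0$,
\[
 \sigma_\gamma^2=\min\Big\{\sum_j\gamma_j^2/w_j:\ w_j\ge0,\ \sum_{j\in C_i}w_j\le1\text{ for all }i\Big\}.
\]
In particular, $\sigma_\gamma^2\le d\sum_j\gamma_j^2$ if no cause has more than $d$ children.
\end{lemma}

Layer $j$ has the two strengths
\[
 \bar\gamma_j=\tfrac12\log(u_j/\ell_j),\qquad \underline\gamma_j=\min\{\log u_j,-\log\ell_j\}.
\]
They agree for a \emph{symmetric} layer, meaning $\ell_ju_j=1$. For an odds-ratio layer, $\underline\gamma_j\le\bar\gamma_j\le\Gamma\underline\gamma_j$.

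For a positive random variable $W$ with mean one and decreasing quantile function $W^\downarrow$, let
\[
 \rho_W(q)=\int_0^qW^\downarrow(v)\,dv=\max\{E(W\varphi):0\le\varphi\le1,\ E\varphi=q\}.
\]
This \emph{curve} determines the law of $W$. Put $\rho_W\otimes\rho_{W'}=\rho_{WW'}$, with $W$ and $W'$ independent. The curve of layer $j$ is
\[
 T_j(z)=\min\{u_jz,\ 1-\ell_j(1-z)\}.
\]

\section{Theory}

We first bound the identified set from both sides for all patterns. We then determine which patterns admit a least favorable law for the whole CDF, and finally consider computation. Proofs are in the appendices.

\subsection{The addition law}

Write $\kl(q\|p)$ for the Kullback--Leibler divergence of Bernoulli$(q)$ from Bernoulli$(p)$.

\begin{theorem}[Addition law]\label{thm:add}
There are universal constants $c,c'>0$ such that the following hold for every pattern and all layers. Let $p,q\in(0,1)$ and $t=-\log\min\{p,1-p,q,1-q\}$.
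\begin{enumerate}
\item[(a)] If $(p,q)$ is feasible, then
\[
 |\logit p-\logit q|\le4B_{\bar\gamma}(t)\qquad\text{and}\qquad \kl(q\|p)\le\sigma_{\bar\gamma}^2/2.
\]
\item[(b)] If $|\logit p-\logit q|\le cB_{\underline\gamma}(t)$, then $(p,q)$ is feasible.
\item[(c)] For symmetric layers with strengths $\gamma$,
\[
 c'\min\{1,\sigma_\gamma\}\le G^+(\tfrac12)-\tfrac12\le\sigma_\gamma/2 .
\]
If the pattern is fixed and $\gamma$ tends to zero along a fixed ray, then also $G^+(\tfrac12)-\tfrac12\ge(1-o(1))\sigma_\gamma/\pi$.
\end{enumerate}
\end{theorem}

The program has a direct reading. Conditioning on an event of probability $e^{-t}$ supplies $t$ units of information about the causes, and independence forces the causes to divide it. Mechanism $j$ benefits only from the share given to $S_j$. As $t\to\infty$ the budget stops binding and $B_\gamma(t)=\sum_j\gamma_j$. Separate causes therefore help most at central quantiles.

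The second inequality in (a) can be averaged over covariates. It turns the sensitivity analysis into a change of quantile level.

\begin{corollary}[Quantile bounds for every pattern]\label{cor:quant}
Let Assumption~\ref{ass:model} hold for almost every $x$, and suppose $D=\frac12E\{\sigma_{\bar\gamma}^2(X)\mid\text{target}\}<\infty$. For $\tau\in(0,1)$, let $\tau_-\le\tau\le\tau_+$ be the solutions of $\kl(\tau\|\tau_\pm)=D$. Then
\[
 (F_a^{\rm std})^{-1}(\tau_-)\le Q^T_a(\tau)\le(F_a^{\rm std})^{-1}(\tau_+).
\]
\end{corollary}

Subtracting these intervals across arms gives valid QTE bounds. They can be intersected with the nested bounds.

\subsection{Sharp identification: hierarchies and process-level sharpness}

If $C_i\subseteq C_{i'}$ for $i\ne i'$, then $U_i$ can be absorbed into $U_{i'}$ without changing the model. A pattern is \emph{reduced} when no such pair remains.

\begin{definition}[Hierarchical pattern]
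A reduced pattern is hierarchical if $j<k$ and $S_j\cap S_k\ne\emptyset$ imply $S_j\subseteq S_k$.
\end{definition}

For such a pattern, define a curve $\rho^*$ as follows. Begin with each cause in its own block, carrying the identity curve. At step $j=1,\dots,K$, the set $S_j$ is a union of current blocks $D$. Merge them into one block with curve
\begin{equation}\label{eq:rec}
 \rho_{S_j}=T_j\circ\bigotimes_{D\subseteq S_j}\rho_D .
\end{equation}
After step $K$, let $\rho^*$ be the tensor product of the remaining curves.

\begin{theorem}[Dichotomy for process-level sharpness]\label{thm:dich}
Consider a reduced pattern.
\begin{enumerate}
\item[(a)] If it is hierarchical, then for all layers
\[
 G^-(p)=(\rho^*)^{-1}(p),\qquad G^+(p)=1-(\rho^*)^{-1}(1-p).
\]
For every observed CDF $F$, each of $G^-\circ F$ and $G^+\circ F$ is the target CDF of a law satisfying Assumption~\ref{ass:model}. With covariates, the same holds for the envelopes $E\{G_X^\pm(p_a(y,X))\mid\text{target}\}$.
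\item[(b)] If it is not hierarchical, there are odds-ratio layers with $e=1/2$, some possibly with $\Gamma=1$, such that for every continuous $F$ neither $G^-\circ F$ nor $G^+\circ F$ is the target CDF of such a law.
\end{enumerate}
\end{theorem}

With one cause, $(\rho^*)^{-1}=T_1^{-1}\circ\dots\circ T_K^{-1}$, which is the nested envelope. The order of the mechanisms matters in general. A mechanism that sees two otherwise separate causes is compatible with a hierarchy if it acts last. If it acts earlier, it can make those causes dependent among the units that remain.

We now return to the source--target design, with both arms governed by one model. Let $e_a(x)\in(0,1)$ be the source propensity of arm $a$.

\begin{assumption}[Separate causes of shift and confounding]\label{ass:two}
Given $X$, the causes $U_1,U_2$ are independent in the target. Their source-to-target density ratio depends only on $(U_1,X)$ and lies in $[\Lambda^{-1},\Lambda]$. The source propensity given $(U,X)$ depends only on $(U_2,X)$, and its odds are within a factor $\Gamma$ of the observed odds. The law of $(Y^0,Y^1)$ given $(U,X)$ is the same in the target and in both source arms, and consistency holds.
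\end{assumption}

\begin{corollary}[Sharp QTE bounds with separate causes]\label{cor:two}
Let $L=L_1L_2$, with independent factors
\[
 L_1=\begin{cases}\Lambda&\text{w.p. }1/(1+\Lambda),\\ \Lambda^{-1}&\text{otherwise},\end{cases}
 \qquad
 L_2=\begin{cases}u_\Gamma(e)&\text{w.p. }1/(1+\Gamma),\\ \ell_\Gamma(e)&\text{otherwise}.\end{cases}
\]
Under Assumption~\ref{ass:two}, the sharp conditional envelopes for an arm with propensity $e$ are
\[
 G^+(p,e)=\int_0^pL^\downarrow(v)\,dv,\qquad G^-(p,e)=1-G^+(1-p,e).
\]
Put $\psi_a^\pm(y)=E\{G^\pm(p_a(y,X),e_a(X))\mid\text{target}\}$. Any choice of one envelope for each arm is attained by a single law. Hence $Q_1^T(\tau)-Q_0^T(\tau)$ has the attained sharp endpoints
\[
 (\psi_1^+)^{-1}(\tau)-(\psi_0^-)^{-1}(\tau)\quad\text{and}\quad(\psi_1^-)^{-1}(\tau)-(\psi_0^+)^{-1}(\tau).
\]
As $\varepsilon=\log\Gamma+\log\Lambda\to0$,
\[
 G^+(\tfrac12,e)-\tfrac12=\tfrac12\max\{\log\Lambda,\ (1-e)\log\Gamma\}+O(\varepsilon^2).
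\]
The nested envelope has the same expansion with the sum in place of the maximum.
\end{corollary}

\subsection{Computational limits}

For symmetric layers, Theorem~\ref{thm:add}(c) gives the half-width at the median within a universal factor in polynomial time. That factor cannot be brought arbitrarily close to one.

\begin{theorem}[Hardness of approximation]\label{thm:hard}
There is $\delta>0$ such that approximating $G^+(\frac12)-\frac12$ within a factor $1+\delta$, given the pattern and the layers, is NP-hard. This holds even when all layers are symmetric and equal, every cause has three children, and every mechanism has a bounded number of causes.
\end{theorem}

\section{Numerical illustration}

Table~\ref{tab:three} lists the five reduced patterns of three mechanisms, up to relabeling and order.

\begin{table}[h]
\centering
\caption{Combined strength of three symmetric layers, each of strength $\gamma$.}\label{tab:three}
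\begin{tabular}{lcl}
\toprule
Pattern & $\sigma/\gamma$ & Hierarchical\\
\midrule
One cause shared by all & $3$ & yes\\
One cause for each pair & $\sqrt6$ & no\\
One mechanism shares with each of the others & $1+\sqrt2$ & only if it acts last\\
One pair shares a cause & $\sqrt5$ & yes\\
Separate causes & $\sqrt3$ & yes\\
\bottomrule
\end{tabular}
\end{table}

For two mechanisms, take $(\Gamma,\Lambda)=(2,1.5)$, $e=1/2$ and no covariates. Then $L$ takes the values $9/4,9/8,1,1/2$ with probabilities $2/15,4/15,3/15,6/15$. The nested model places the target median between the observed quantiles of levels $10/45$ and $35/45$. With separate causes the sharp levels are $14/45$ and $31/45$.

\section{Discussion}

The strengths of several biases do not determine their joint effect. It also depends on which biases share hidden causes. Theorem~\ref{thm:add} quantifies this dependence for every pattern. Theorem~\ref{thm:dich} shows that the attainability of a whole envelope, on which nested quantile bounds rely, is a property of hierarchies and of no other pattern.

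There are limitations. Independence of the causes is a substantive assumption that these data cannot test. When it is doubtful for two causes, they should be pooled. The constant $c$ is not optimized, and for asymmetric layers the two sides of the addition law use different strengths. For general patterns we treat one arm at a time, so differences across arms are valid but need not be sharp. Joint sharpness is proved only under Assumption~\ref{ass:two}. Finally, the results concern identification. With a known upper bound in place of $D$, Corollary~\ref{cor:quant} needs only inference for ordinary transported quantiles. Estimation of the exact envelopes is not studied here.

\appendix

\section{Proofs for the addition law}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Given an admissible law, take $\varphi=P(Y^a\le y\mid U)$. Conversely, given $\varphi$, draw $Y^a$ from the observed law conditioned on $(-\infty,y]$ with probability $\varphi(U)$, and from the observed law conditioned on $(y,\infty)$ otherwise. This reproduces the observed law under $P_K$. Mixing $\varphi$ with the constant $p$ gives the interval property. Replacing $\varphi$ by $1-\varphi$ gives the symmetry.
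\end{proof}

We also record one consequence of mixing. Replacing $\varphi$ by $1-(1-\varphi)/(1+2\delta)$ shows that, for $\delta\ge0$,
\begin{equation}\label{eq:center}
 (\tfrac12-\delta,\tfrac12)\text{ feasible}\ \Longrightarrow\ G^+(\tfrac12)-\tfrac12\ge\delta/(1+2\delta).
\end{equation}

\begin{lemma}[Information is divided among independent causes]\label{lem:ent}
Let $N=\bigotimes_iN_i$ and $\KL(\nu\|N)<\infty$. There are $s_i\ge0$ with sum $\KL(\nu\|N)$ such that the marginals satisfy $\KL(\nu_S\|N_S)\le s(S)$ for every $S$.
\end{lemma}

\begin{proof}
Let $s_i=E_\nu\KL\{\nu(dU_i\mid U_1,\dots,U_{i-1})\|N_i\}$. The chain rule gives the sum. In the chain rule for $\nu_S$, the $i$th term conditions on fewer variables, so it is at most $s_i$ by convexity.
\end{proof}

\begin{lemma}[Balanced allocation]\label{lem:alloc}
Let all $\gamma_j>0$ and let $t>0$. There are an allocation $s$ with total $t$, weights $w_j>0$ and $\theta>0$ such that $v_j=s(S_j)>0$ and:
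\begin{enumerate}
\item[(i)] $\sum_{j\in C_i}w_j\le1$, with equality when $s_i>0$, so that $\sum_jw_jv_j=t$;
\item[(ii)] $\gamma_j=\theta w_jb_j$, where $b_j=\max\{\sqrt{v_j},v_j\}$;
\item[(iii)] $\theta\ge B_\gamma(t)/(2t)$.
\end{enumerate}
If $t=1$, then $s$ attains $\sigma_\gamma$ and $\theta=\sigma_\gamma$.
\end{lemma}

\begin{proof}
Let $\chi$ be the concave function with $\chi(0)=0$ and $\chi'(v)=1/\max\{\sqrt v,v\}$. Let $s$ maximize $\sum_j\gamma_j\chi(s(S_j))$ among allocations with total $t$. Since $\chi'(0+)=\infty$, every $v_j$ is positive. The first-order conditions give $\theta$ with $\sum_{j\in C_i}\gamma_j/b_j\le\theta$, with equality when $s_i>0$. Setting $w_j=\gamma_j/(\theta b_j)$ proves (i) and (ii).

For every $v'\ge0$,
\[
 \min\{1,\sqrt{v'}\}\le\min\{1,\sqrt{v_j}\}(1+v'/v_j)=(v_j+v')/b_j.
\]
Any allocation $s'$ with total $t$ therefore has value at most $\theta\sum_jw_j\{v_j+s'(S_j)\}\le2\theta t$. This is (iii). If $t=1$, then $\chi(v)=2\sqrt v$ on the relevant range. Hence $s$ attains $\sigma_\gamma$, and $\theta=\theta\sum_jw_jv_j=\sum_j\gamma_j\sqrt{v_j}=\sigma_\gamma$.
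\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Discard the mechanisms with $\gamma_j=0$. For feasible $w$ and an allocation with total one, $\sum_jw_js(S_j)\le1$. Cauchy--Schwarz then gives $\sigma_\gamma^2\le\sum_j\gamma_j^2/w_j$. The weights of Lemma~\ref{lem:alloc} with $t=1$ give equality. For the last claim take $w_j=1/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}(a)]
Write $B=B_{\bar\gamma}$, $\sigma=\sigma_{\bar\gamma}$ and $f=\log(dP_K/dP_0)=\sum_j\log h_j$. The oscillation of $\log h_j$ is at most $2\bar\gamma_j$. Suppose $\KL(\nu\|P_0)\le k$. Lemma~\ref{lem:ent} and Pinsker's inequality give
\begin{equation}\label{eq:transport}
 |E_\nu f-E_0f|\le\sum_j2\bar\gamma_j\min\{1,\sqrt{s(S_j)/2}\}\le\min\{2B(k),\ \sigma\sqrt{2k}\}.
\end{equation}
Take $\nu=P_K$ and $k=\KL(P_K\|P_0)$. The left side equals $k+\KL(P_0\|P_K)$. Thus $\KL(P_0\|P_K)\le\sigma\sqrt{2k}-k\le\sigma^2/2$, and data processing gives the bound on $\kl(q\|p)$.

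For the other bound, assume by symmetry that $p>q$. Always $\logit p-\logit q\le2t$, so we may assume $B(t)\le t$. Adjoin an independent uniform variable, so that $\varphi$ becomes the indicator of an event $A$. Let $\nu=P_K(\cdot\mid A)$ and $k=\KL\{\nu\|P_0(\cdot\mid A)\}$. Then $\KL(\nu\|P_0)=k-\log q\le k+t$. By \eqref{eq:transport} and \eqref{eq:scale},
\[
 \log\frac pq=E_\nu f-k\le E_0f+2B(t)\Big(1+\frac k{2t}\Big)-k\le E_0f+2B(t).
\]
Jensen's inequality and \eqref{eq:transport} also give
\[
 \log\frac{1-p}{1-q}=\log E_0(e^f\mid A^c)\ge E_0(f\mid A^c)\ge E_0f-2B(t).
\]
Subtracting proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}(b)]
We split a Gaussian shift among the mechanisms and clip each piece to make it admissible. Write $\gamma=\underline\gamma$ and $B=B_\gamma$. Set $h_j=1$ when $\gamma_j=0$ and discard those mechanisms. By symmetry assume $p>q$. Put
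\[
 z_p=\Phi^{-1}(p),\quad z_q=\Phi^{-1}(q),\quad \mu=z_p-z_q,\quad r=\max\{1,|z_p|,|z_q|\},\quad\lambda=2\mu/r\le4 .
\]
There are universal $c_0>0$ and $C_0\ge1$ such that, for $z<z'$,
\begin{align}
 \logit\Phi(z')-\logit\Phi(z)&\ge c_0(z'-z)\max\{1,|z|,|z'|\},\label{eq:g1}\\
 -\log\{\Phi(z)\Phi(-z)\}&\le C_0\max\{1,z^2\}.\label{eq:g2}
\end{align}
For \eqref{eq:g1}, the derivative of $\logit\Phi$ at $z$ is at least $\max\{|z|,\sqrt{2/\pi}\}$, and the average of $|\cdot|$ over $[z,z']$ is at least $\max\{|z|,|z'|\}/4$. Inequality \eqref{eq:g2} is the usual normal tail estimate.

\emph{Step 1: constants.} Fix $\eta=\min\{1/4,\ c_0/(12+54C_0)\}$. For standard normal $\zeta$, put $Y_M=\zeta^2\mathbf 1\{|\zeta|>M/2\}/(2M)$. By dominated convergence we can fix $M\ge8$ with
\begin{equation}\label{eq:M}
 E(Y_M^2e^{Y_M/\eta})\le2\eta^2 .
\end{equation}
Let $c=c_0/(8M\sqrt{C_0})$. By \eqref{eq:g2}, $t\le C_0r^2$. The hypothesis, \eqref{eq:g1} and \eqref{eq:scale} then give $\mu r\le B(r^2)/(8M)$. Apply Lemma~\ref{lem:alloc} with total $r^2$. Its part (iii) yields $\lambda\le\theta/(2M)$.

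\emph{Step 2: the system.} Let the $U_i$ be independent standard normals under $P_0$. Put
\[
 Z_j=\sum_{i\in S_j}\sqrt{s_i}\,U_i,\qquad Z=\sum_i\sqrt{s_i}\,U_i=\sum_jw_jZ_j ,
\]
where the last equality follows from Lemma~\ref{lem:alloc}(i). Write $Z_j=\tilde Z_j+R_j$, where $\tilde Z_j$ is $Z_j$ clipped to $[-Mb_j,Mb_j]$. The function $f_j=\lambda w_j\tilde Z_j$ has oscillation at most $2M\lambda\gamma_j/\theta\le\gamma_j$. Hence $h_j=e^{f_j}/E_{j-1}e^{f_j}$ lies in $[e^{-\gamma_j},e^{\gamma_j}]\subseteq[\ell_j,u_j]$, and these tilts form a system.

Let $N$ be the product law with $dN/dP_0\propto e^{\lambda Z}$. With $R=\sum_jw_jR_j$, we have $dP_K/dN\propto e^{-\lambda R}$.

\emph{Step 3: the clipping error.} Under $N$, $Z_j$ has the law of $\lambda v_j+\sqrt{v_j}\,\zeta$. Since $\lambda v_j\le Mb_j/2$,
\[
 |R_j|\le(\sqrt{v_j}\,|\zeta|-Mb_j/2)_+\le\min\{1,\sqrt{v_j}\}\,Y_M .
\]
The second inequality follows from $|\zeta|-M/2\le\zeta^2/(2M)$ when $v_j\le1$. It follows from $\sqrt{v_j}|\zeta|-Mv_j/2\le\zeta^2/(2M)$ when $v_j>1$. For $\alpha=\pm1/\eta$, \eqref{eq:M} now gives
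\[
 \log E_Ne^{\alpha(R_j-E_NR_j)}\le E_N(e^{\alpha R_j}-1-\alpha R_j)\le\tfrac12\alpha^2E_N(R_j^2e^{|\alpha R_j|})\le v_j .
\]
The variational formula for relative entropy implies
\[
 |E_\nu R_j-E_NR_j|\le\eta\{\KL(\nu_{S_j}\|N_{S_j})+v_j\}.
\]
Multiply by $w_j$ and sum. By Lemmas~\ref{lem:ent} and~\ref{lem:alloc}(i),
\begin{equation}\label{eq:R}
 |E_\nu R-E_NR|\le\eta\{\KL(\nu\|N)+r^2\}.
\end{equation}

\emph{Step 4: the event.} Let $A=\{Z\ge-rz_q\}$. Then $P_0(A)=q$ and $N(A)=p':=\Phi(z_p+\mu)$. Moreover
\[
 \logit P_K(A)-\logit p'=\log E_N(e^{-\lambda R}\mid A)-\log E_N(e^{-\lambda R}\mid A^c).
\]
By Jensen's inequality and \eqref{eq:R}, the first logarithm is at least $-\lambda E_NR-\lambda\eta(r^2-\log p')$. For the second, let $\nu=P_K(\cdot\mid A^c)$ and $k=\KL\{\nu\|N(\cdot\mid A^c)\}$. That logarithm equals $-\lambda E_\nu R-k$. By \eqref{eq:R} and $\lambda\eta\le1$, it is at most $-\lambda E_NR+\lambda\eta\{r^2-\log(1-p')\}$.

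Since $|z_p+\mu|\le3r$, \eqref{eq:g2} gives
\[
 \logit P_K(A)\ge\logit p'-2\eta(2+9C_0)\mu r\ge\logit p'-c_0\mu r/3 .
\]
Also $z_q=2z_p-(z_p+\mu)$, so $\max\{1,|z_p|,|z_p+\mu|\}\ge r/3$. By \eqref{eq:g1}, $\logit p'\ge\logit p+c_0\mu r/3$. Therefore $P_K(A)\ge p$. A mixture of $\mathbf 1_A$ and the constant $q$ realizes $(p,q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}(c)]
The upper bound follows from (a) and Pinsker's inequality. For $0\le z\le1/4$ we have $\logit(\frac12+z)\le6z$. Also $t\ge\log2$, so $B_\gamma(t)\ge\sigma_\gamma\sqrt{\log2}$ by \eqref{eq:scale}. Part (b) now gives the first lower bound.

Next let $\gamma=\varepsilon\gamma^0$ with $\varepsilon\to0$, discarding zero coordinates. Define $Z_j$ and $Z$ as above from the allocation with total one. Take $h_j\propto\exp\{(1-\sqrt\varepsilon)\gamma_j\sign Z_j\}$. Each normalizing constant is $1+O(\varepsilon^2)$, so these tilts are admissible for small $\varepsilon$. The correlation of $Z_j$ and $Z$ is $\sqrt{v_j}$. Thus $E_0(\sign Z_j\,\sign Z)=(2/\pi)\arcsin\sqrt{v_j}\ge(2/\pi)\sqrt{v_j}$, and
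\[
 P_K(Z<0)\le\tfrac12-(1-\sqrt\varepsilon)\sigma_\gamma/\pi+O(\varepsilon^2).
\]
Apply \eqref{eq:center}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quant}]
Joint convexity of $\kl$ and Theorem~\ref{thm:add}(a) give $\kl\{F_a^T(y)\|F_a^{\rm std}(y)\}\le D$ for every $y$. The divergence increases strictly as its arguments move apart. Hence $F_a^{\rm std}(y)\ge\tau_+$ implies $F_a^T(y)\ge\tau$, which in turn implies $F_a^{\rm std}(y)\ge\tau_-$. Take infima over $y$.
\end{proof}

\section{Proofs for sharp identification}

For mean-one variables, $\rho_W\le\rho_{W'}$ holds exactly when $Eg(W)\le Eg(W')$ for all convex $g$ (Shaked and Shanthikumar, 2007, Section 3.A). Since $w\mapsto g(ww'')$ is convex, $\otimes$ is monotone in each argument. In constructions we let each cause contain a sequence of independent uniform variables. A \emph{fresh uniform} for mechanism $j$ is an unused coordinate of a cause in $S_j$.

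\begin{proof}[Proof of Theorem~\ref{thm:dich}(a)]
Fix a system. We show by induction that $dP_j/dP_0=\prod_DW_D(U_D)$ over the blocks present after step $j$, with $E_0W_D=1$ and $\rho_{W_D}\le\rho_D$.

At step $j$, put $W=\prod_{D\subseteq S_j}W_D$ and $\rho=\bigotimes_{D\subseteq S_j}\rho_D$. Independence gives $\rho_W\le\rho$. The other blocks are independent of $U_{S_j}$ and have mean one, so $E_0(h_jW)=E_{j-1}h_j=1$. Let $E_0\varphi=q$ and $z=E_0(W\varphi)\le\rho(q)$. Then
\[
 E_0(h_jW\varphi)\le u_jz,\qquad E_0\{h_jW(1-\varphi)\}\ge\ell_j(1-z).
\]
Hence $E_0(h_jW\varphi)\le T_j(z)\le T_j(\rho(q))$, which completes the induction. It follows that every feasible pair has $p\le\rho^*(q)$.

One system achieves equality at every step. Suppose $\rho_W=\rho$ at step $j$. Rank $W$ in decreasing order and break ties with a fresh uniform. This gives a function $V$ of $U_{S_j}$ that is uniform under $P_0$ and has $W=\rho'(V)$. Set $h_j=T_j'(\rho(V))\in\{\ell_j,u_j\}$. Then $h_jW=(T_j\circ\rho)'(V)$ has mean one and curve $T_j\circ\rho$.

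After the last step, rank in the same way to obtain a $P_0$-uniform $V$ with $dP_K/dP_0=(\rho^*)'(V)$. Then $\rho^*(V)$ is uniform under $P_K$. The outcome $Y^a=F^{-1}(\rho^*(V))$ has CDF $F$ under $P_K$ and CDF $(\rho^*)^{-1}\circ F$ under $P_0$. The outcome $F^{-1}(1-\rho^*(V))$ attains the upper envelope. All curves are piecewise linear, and the construction is measurable in the bounds and in $F$. It can therefore be carried out for all $x$ together and integrated.
\end{proof}

For the converse we use the following correction. Suppose $\xi=\pm1$ is a function of $U_{S_j}$ with $E_{j-1}\xi=\beta$. Using a fresh uniform, reverse the more likely sign with probability $|\beta|/(1+|\beta|)$. The result has mean zero under $P_{j-1}$, and it differs from $\xi$ with $P_0$-probability at most $|\beta|$. We call this \emph{rebalancing}.

\begin{proof}[Proof of Theorem~\ref{thm:dich}(b)]
\emph{Step 1: an attaining system maximizes two atoms.} Suppose a system with density $W^*=dP_K/dP_0$ attains $G^-\circ F$ for a continuous $F$. Then $\rho_{W^*}(G^-(p))\ge p$ for all $p\in(0,1)$. Let $W$ be the density of any other system, and take $p=\rho_W(q)$. Then $G^-(p)\le q$, so $\rho_{W^*}(q)\ge\rho_W(q)$. Thus $W^*$ is greatest in convex order. The same holds for $G^+$ by symmetry.

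All densities lie in $[\prod_j\ell_j,\prod_ju_j]$. Compare $E_0(W-z)_+$ as $z$ increases to the upper endpoint, and $E_0(z-W)_+$ as $z$ decreases to the lower endpoint. This shows that the attaining system maximizes both
\[
 \alpha_+=P_0(h_j=u_j\text{ for all }j)\qquad\text{and}\qquad\alpha_-=P_0(h_j=\ell_j\text{ for all }j).
\]
We choose layers for which no system does so.

\emph{Step 2: two obstructions.} Since the pattern is not hierarchical, there are $j<k$ with a common cause, and a cause $i\in S_j\setminus S_k$. Since it is reduced, the mechanisms in $C_i\cup\{k\}$ have no cause common to all. Let $J$ be a minimal subset with this property. It contains $k$ and has at least two elements. Either $|J|\ge3$, or $J=\{k,l\}$ with $l\in C_i\setminus\{j\}$. So one of the following occurs.
\begin{enumerate}
\item[(A)] There are $n\ge3$ mechanisms with no common cause, any $n-1$ of which have one.
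\item[(B)] There is a center mechanism that shares a cause with each of two leaves. The leaves share no cause, and at least one acts after the center.
\end{enumerate}
Give all other mechanisms the layer $[1,1]$. Give those in the obstruction layers $[1-\kappa_j,1+\kappa_j]$ with $0<\kappa_j<1$. These are odds-ratio layers with $e=1/2$ and $\Gamma=(1+\kappa_j)/(1-\kappa_j)$. Write $h_j=1+\kappa_j\xi_j$, where $|\xi_j|\le1$ and $E_{j-1}\xi_j=0$. Below, $\kappa\to0$.

\emph{Step 3: case (A).} Take every $\kappa_j=\kappa$. In any system $E_0\xi_j=O(\kappa)$. Expand $\sum_j\xi_j$ into martingale increments by revealing one cause at a time. Each increment involves at most $n-1$ of the $\xi_j$. Cauchy--Schwarz gives $\Var_0(\sum_j\xi_j)\le n(n-1)$. Since $E_0(\sum_j\xi_j)^2\ge n^2(\alpha_++\alpha_-)$, every system satisfies
\begin{equation}\label{eq:A}
 \alpha_++\alpha_-\le1-1/n+O(\kappa^2).
\end{equation}

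For each $l\in J$ choose a cause common to $J\setminus\{l\}$. These $n$ causes are distinct. Let $A_l$ be an event of probability $2^{-1/(n-1)}$ determined by the $l$th of them. Put $\xi_j=1$ on $\bigcap_{l\ne j}A_l$ and $\xi_j=-1$ elsewhere. Each $\xi_j$ has mean zero under $P_0$. Rebalancing in order gives a system with $\alpha_+\ge2^{-n/(n-1)}-o(1)$. Reversing the signs gives a system with the same bound on $\alpha_-$. A system maximizing both would have $\alpha_++\alpha_-\ge2^{-1/(n-1)}-o(1)$. This contradicts \eqref{eq:A} for small $\kappa$, because $\{1+1/(n-1)\}^{n-1}>2$.

\emph{Step 4: case (B).} Write $\xi_c$ for the center and $\xi',\xi''$ for the leaves, with $\xi''$ acting after the center. Give the leaves the parameter $\kappa$ and the center the parameter $1-\kappa$. The leaves are independent under $P_0$. By Cauchy--Schwarz, every system satisfies
\begin{equation}\label{eq:B}
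 \sqrt{\alpha_+}+\sqrt{\alpha_-}\le1 .
\end{equation}
As $\kappa\to0$, the normalizations become $E_0\xi_c=0$, mean zero under $P_0$ for a leaf before the center, and mean zero under $(1+\xi_c)P_0$ for a leaf after it. Any signs that satisfy these limiting equations can be rebalanced into a system by changes of probability $o(1)$. In the constructions below, each leaf uses only a cause that it shares with the center.

Take fair leaves and $\xi_c=\xi'\xi''$. The limiting equations hold in either order, and $\alpha_+\to1/4$.

To make $\alpha_-$ large, let $P_0(\xi''=1)=1/4$. If $\xi'$ acts before the center, let it be fair. Put $\xi_c=1$ on $\{\xi''=1\}$ and on a subset of $\{\xi'=1,\xi''=-1\}$ of probability $1/4$. If $\xi'$ acts after the center, let $P_0(\xi'=1)=1/4$. Put $\xi_c=1$ when either leaf equals $1$, and on a further set of probability $1/16$. Elsewhere put $\xi_c=-1$. The limiting equations hold in both cases, and $\alpha_-$ tends to $3/8$ and $1/2$, respectively.

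Since $\sqrt{1/4}+\sqrt{3/8}>1$, a system maximizing both atoms would violate \eqref{eq:B} for small $\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Each arm satisfies Assumption~\ref{ass:model} with $S_1=\{1\}$ and $S_2=\{2\}$. By Theorem~\ref{thm:dich}(a), $\rho^*=T_1\otimes T_2$. This is the curve of any system in which each $h_j$ takes only the values $\ell_j$ and $u_j$. In such a system, $dP_0/dP_2$ has the law of $L$ under $P_2$. Maximizing $E_0\varphi$ subject to $E_2\varphi=p$ gives the stated $G^+$.

One law can be of this form for both arms. Given $x$, let $U_1$ be binary, with probability $1/(1+\Lambda)$ of the value $1$ in the source and $\Lambda/(1+\Lambda)$ in the target. Independently of $U_1$, draw the source treatment $A$ with its observed propensity and a binary $U_2$ with
\[
 P(U_2=1\mid A=1)=\frac1{1+\Gamma},\qquad P(U_2=1\mid A=0)=\frac\Gamma{1+\Gamma}.
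\]
In the target, let $U_2$ be independent of $U_1$ and have its source marginal law. The latent treatment odds differ from the observed odds by $\Gamma^{\pm1}$. In arm $a$, the density of the target law of $U$ has the law of $L$ with $e=e_a(x)$.

Let $V_a$ be the decreasing rank of that density in arm $a$, with ties broken by independent noise. Let $Y^a$ be the observed conditional quantile at level $V_a$ or at level $1-V_a$. Both choices reproduce the observed law. They give the target CDFs $G^+(p_a,e_a)$ and $G^-(p_a,e_a)$, and they can be made separately for each arm. Integrating over $x$ and inverting gives the QTE endpoints.

Finally, $G^+(\frac12,e)-\frac12=\frac12\min_zE|L-z|$. Up to an $L^1$ error $O(\varepsilon^2)$, we can write $L=1+\xi'\log\Lambda+\xi''(1-e)\log\Gamma$ with independent fair signs. For $b,b'\ge0$, $\min_zE|b\xi'+b'\xi''-z|=\max\{b,b'\}$. The nested half-width is $\{1-\ell_\Gamma(e)/\Lambda\}/2$, which expands to half the sum.
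\end{proof}

\section{Proof of hardness}

We use two published results. First, there are constants $b$ and $\varepsilon_0>0$ for which the following is NP-hard (Petrank, 1994). The input is a family of distinct triples on $K$ elements, with each element in at least one and at most $b$ triples. One must distinguish families containing a perfect matching from families in which every matching covers at most $(1-\varepsilon_0)K$ elements.

Second, consider $K$ uniformly bounded variables, each independent of the collection of all but a bounded number of the others. If their sum has variance at least $K$, its standardized law is within $O(K^{-1/2})$ of the standard normal law in Wasserstein-1 distance (Ross, 2011, Section 3.2).

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let the elements be the mechanisms, in any order, and let the triples be the child sets of the causes. Give every mechanism the layer $[1/(1+\kappa),1+\kappa]$ with $\kappa=K^{-2}$. In any system, write $h_j=1+\kappa\xi_j$ with $|\xi_j|\le1$, and put $\Sigma=\sum_j\xi_j$. Uniformly,
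\begin{equation}\label{eq:lin}
 dP_K/dP_0=1+\kappa\Sigma+O(\kappa)=1+\kappa(\Sigma-E_0\Sigma)+O(\kappa).
\end{equation}
The second equality holds because the density has mean one.

\emph{Step 1: a perfect matching.} Attach an independent fair sign to each matched triple, and give that sign to its three mechanisms. Let $\Sigma^0$ be the sum of these $K$ signs. Rebalance them in order and divide by $1+\kappa$, which gives a system. Each imbalance is $O(K\kappa)$, so $E_0|\Sigma-\Sigma^0|=O(1)$.

Take $\varphi=(1-\sign\Sigma^0)/2$, with $\sign0=0$. Then $q=1/2$ and $q-p=\frac\kappa2E_0|\Sigma^0|+O(\kappa)$. The central limit theorem and \eqref{eq:center} give
\begin{equation}\label{eq:yes}
 G^+(\tfrac12)-\tfrac12\ge(1-o(1))\,\frac\kappa2\sqrt{\frac2\pi}\sqrt{3K}.
\end{equation}

\emph{Step 2: a variance gap.} Suppose every matching covers at most $(1-\varepsilon_0)K$ elements, and fix a system. Norms are in $L^2(P_0)$. Let $\xi_{ji}=E_0(\xi_j\mid U_i)-E_0\xi_j$, and put
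\[
 \lambda_j=\sum_{i\in S_j}\|\xi_{ji}\|^2\le\Var_0\xi_j\le1,\qquad d_i=\sum_{\{j,k\}\subset C_i}\|\xi_{ji}-\xi_{ki}\|^2 .
\]
In the Hoeffding decomposition of $\Sigma$, the component of cause $i$ has squared norm $3\sum_{j\in C_i}\|\xi_{ji}\|^2-d_i$. A component indexed by two or more causes involves at most two mechanisms, because the triples are distinct. Therefore
\begin{equation}\label{eq:def}
 3K-\Var_0\Sigma\ge\sum_j(1-\lambda_j)+\sum_id_i .
\end{equation}

There is $\eta_1>0$, depending only on $b$, such that $\lambda_j\ge1-\eta_1$ implies $\|\xi_{ji}\|\ge0.9$ for some $i$. This is an elementary form of the theorem of Friedgut, Kalai and Naor (2002). To prove it, take a sequence of counterexamples with $\lambda_j\to1$. Then $\xi_j$ converges in law to a fair sign, and $\|\xi_j-\sum_i\xi_{ji}\|\to0$. There are at most $b$ summands, and they are independent, centered and bounded by $2$. Along a subsequence they converge in law to independent centered variables whose sum is a fair sign. A sum of two nondegenerate independent variables has at least three support points. Hence one limit is a fair sign and has norm one, a contradiction.

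Call $j$ good if $\lambda_j\ge1-\eta_1$ and the cause $i$ just obtained has $d_i\le0.01$. Then $\|\xi_{ki}\|^2\ge0.64$ for all three $k\in C_i$. Triples with this property are disjoint, since $\lambda_k\le1$. So the good elements are covered by a matching, and at least $\varepsilon_0K$ elements are not good. Each of these has $1-\lambda_j>\eta_1$ or belongs to a triple with $d_i>0.01$. By \eqref{eq:def},
\[
 \Var_0\Sigma\le(3-\eta_2)K,\qquad\eta_2=\varepsilon_0\min\{\eta_1,1/300\}.
\]

\emph{Step 3: a width gap.} If $\Var_0\Sigma\ge K$, the normal approximation gives
\[
 E_0|\Sigma-E_0\Sigma|\le\sqrt{2/\pi}\sqrt{(3-\eta_2)K}+O(1).
\]
Otherwise the left side is at most $\sqrt K$, and the same bound holds. Every feasible pair has $q-p\le\frac12E_0|dP_K/dP_0-1|$. By \eqref{eq:lin},
\[
 G^+(\tfrac12)-\tfrac12\le(1+o(1))\,\frac\kappa2\sqrt{\frac2\pi}\sqrt{(3-\eta_2)K}.
\]
Compare this with \eqref{eq:yes}. If $(1+\delta)^2<\sqrt{3/(3-\eta_2)}$, an approximation within $1+\delta$ separates the two cases for all large $K$. Smaller instances can be solved by enumeration.
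\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Asiaee, A., Pal, S., Beck, C. and Huling, J. D. (2026). Sharp bounds for treatment effect generalization under outcome distribution shift. arXiv:2602.09595.

Bellot, A. (2026). A graphical criterion for linear causal bounds. arXiv:2611.33950.

Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24, 265--272.

Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. \emph{J. R. Stat. Soc. B} 84, 3--37.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{J. Amer. Statist. Assoc.} 118, 2645--2657.

Duarte, G. (2026). A general approach for assessing sensitivity to violations of causal assumptions. arXiv:2611.02239.

Evans, R. J. (2016). Graphs for margins of Bayesian networks. \emph{Scand. J. Statist.} 43, 625--648.

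Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1893--1901.

Friedgut, E., Kalai, G. and Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. Appl. Math.} 29, 427--437.

Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47, 99--108.

Ho, Y.-C. and Chu, K.-C. (1972). Team decision theory and information structures in optimal control problems, Part I. \emph{IEEE Trans. Automat. Control} 17, 15--22.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 234--248.

Kairouz, P., Oh, S. and Viswanath, P. (2015). The composition theorem for differential privacy. \emph{Proc. 32nd International Conference on Machine Learning}.

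Kela, A., von Prillwitz, K., \AA berg, J., Chaves, R. and Gross, D. (2020). Semidefinite tests for latent causal structures. \emph{IEEE Trans. Inform. Theory} 66, 339--349.

Masten, M. A., Poirier, A. and Ren, M. (2025). A general approach to relaxing unconfoundedness. arXiv:2501.15400.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109, 517--522.

Pelekis, C., Ramon, J. and Wang, Y. (2017). H\"older-type inequalities and their applications to concentration and correlation bounds. \emph{Indag. Math.} 28, 170--182.

Petrank, E. (1994). The hardness of approximation: gap location. \emph{Comput. Complexity} 4, 133--157.

Qi, Y. and Xiong, X. (2026). The missing corner: when sharp causal bounds fail to compose. arXiv:2610.08197.

Ross, N. (2011). Fundamentals of Stein's method. \emph{Probab. Surv.} 8, 210--293.

Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.

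Smith, L. H., Mathur, M. B. and VanderWeele, T. J. (2021). Multiple-bias sensitivity analysis using bounds. \emph{Epidemiology} 32, 625--634.

Steudel, B. and Ay, N. (2015). Information-theoretic inference of common ancestors. \emph{Entropy} 17, 2304--2327.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{J. Amer. Statist. Assoc.} 101, 1619--1637.

Tan, Z. (2023). Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725.

Wang, P. (2026). Nested sensitivity envelopes for transported quantile treatment effects. arXiv:2605.09264.

\endgroup
\end{document}
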